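# Computing Sharp Causal Bounds Under Markov Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

A CPDAG and an observational distribution generally determine an interventional probability only up to sharp lower and upper bounds. Ejaz, Pan, Yang and Bareinboim showed that, under faithfulness, these bounds are the optima of a non-convex program over masked neural causal models (NCMs). We give approximation schemes that provably find such optima, without faithfulness and without enumerating the possible effects. For an input of length $s$ whose junction-tree tables have at most $D$ entries, time $(s/\varepsilon)^{O(D)}$ gives relative error $\varepsilon$ for any number of interventions. This exponent is optimal under the Exponential Time Hypothesis. For positive distributions of arbitrary treewidth, additive error $\varepsilon$ costs a fixed polynomial in $s$, times a factor that depends only on the number of interventions, the local table size, the overlap and $\varepsilon$. We also give a finite-sample guarantee that holds uniformly over the equivalence class.

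## 1 Introduction

Neural causal models answer interventional questions by simulating mechanisms fitted along a causal graph [21]. When the graph is learned from observations, only its Markov equivalence class is available, and different members of the class give different answers. Ejaz et al. [1] handle this by making the graph a trainable mask. Their main theorem says that the smallest and largest answers are the global optima of a constrained program over masked NCMs.

That theorem assumes faithfulness and an exactly known distribution, and the training procedures that accompany it have no guarantee of reaching the optima. This leaves a question: when can the extremal models actually be found?

Consider a screen in which $k$ regulators are activated together. Each regulator is joined to $m$ genes by undirected edges, and all these genes feed a pathway that ends in a phenotype. At most one of its $m$ genes can lie upstream of each regulator. The class therefore contains $(m+1)^k$ DAGs, and each can predict a different effect. Listing only the distinct effects saves nothing here. We show that the extremes can still be approximated efficiently if the pathway has small treewidth. For an arbitrary pathway with small tables, it is enough that $k$ is small and activation is not rare in the observational data.

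We make three contributions.

1. We remove faithfulness from the characterization in [1] (Prop. 1) and describe the equivalence class by local rules on a tree (Prop. 2).
2. We give two approximation schemes that return masked NCMs attaining the sharp bounds to any prescribed accuracy (Thm. 1), together with a finite-sample guarantee (Thm. 2). To our knowledge, these are the first approximation schemes for this problem.
3. We show that the exponent of the first scheme is optimal. The second must depend on each of the number of interventions, the overlap and the accuracy (Thm. 3).

All proofs are in Appendix B.

## 2 Background and Problem Statement

### 2.1 Related work

**Enumerating possible effects.** IDA [12] and joint-IDA [16] list the possible parent sets of the intervened variables. Guo and Perković [9] list each distinct effect exactly once. These methods are exact, but they need at least $(m+1)^k$ steps in the example above. Equivalent DAGs can be sampled uniformly in polynomial time [20], but the extremal ones may be exponentially rare.

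**Bounds by optimization.** Padh et al. [18] and Ejaz et al. [1] search over graphs with gradient methods, without a guarantee of global optimality. Zhu et al. [22] optimize neural models for a known graph. Bellot [3] gives valid analytic bounds for equivalence classes with latent confounders, which we do not consider.

**Borrowed techniques.** Our first scheme uses the message rounding developed by de Campos [6] for marginal MAP and by Mauá et al. [13] for influence diagrams. The quadratic test in our first hardness proof is in the spirit of the reduction in [6]. Dynamic programming over parent sets is familiar from structure learning [17].

The rounding schemes require bounded treewidth, and our second scheme does not. It adapts three other ideas: pinning [15, 19], the two-copy estimator of Goldreich–Levin and Kushilevitz–Mansour [8, 11], and the Dreyfus–Wagner recursion over branch points [7]. Our sample bound follows the KL-based approach used for a known graph in [4].

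### 2.2 Preliminaries

**Notation.** The set $\mathbf V$ contains $n$ variables with finite domains of size at least two. The query is $P(\mathbf y_{\mathbf x})=P(\mathbf Y=\mathbf y\mid do(\mathbf X=\mathbf x))$ for disjoint $\mathbf X,\mathbf Y\subseteq\mathbf V$. As in [1], structural causal models (SCMs) have no unobserved confounding, and the parents of a variable are the declared arguments of its mechanism. A *family* is a variable together with its parents.

**Markov equivalence classes [2].** We write $\mathcal G\in\mathcal E$ if the DAG $\mathcal G$ is represented by the CPDAG $\mathcal E$. Let $H$ be the graph of undirected edges of $\mathcal E$. Its connected components are the *chain components*. All variables in a chain component $\tau$ have the same directed parents, denoted $\mathbf{Pa}(\tau)$.

**Input.** We are given $\mathcal E$, the query, any one DAG $\mathcal G_0\in\mathcal E$, and rational conditional probability tables for $\mathcal G_0$ whose product is $P$. The input has $s$ bits. Let $d$ be the largest number of joint values of a family of $\mathcal G_0$.

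A *junction tree* assigns a bag of variables $B_t$ to each node $t$ of a tree. Every family of $\mathcal G_0$ lies in some bag, and the nodes containing any given variable are connected. Let $D$ be the largest number of joint values of a bag. If domains have size at most $q$ and the moral graph has treewidth $w$, there is a junction tree with $D\le q^{w+1}$.

**Definition 1 (Sharp bounds [1, Def. 1]).** *The bounds $l$ and $r$ are the minimum and maximum of $P^{\mathcal M}(\mathbf y_{\mathbf x})$ over all SCMs $\mathcal M$ with graph in $\mathcal E$ and observational distribution $P$.*

**Masked NCMs [1].** A masked NCM $\mathcal N(\theta,\mathbf m)$ has neural mechanisms and a mask $\mathbf m\in[0,1]^{n\times n}$. The mechanism of $V_j$ may depend on $V_i$ only if $m_{ij}>0$, and the model is evaluated by $n$ synchronous updates. The main theorem of [1] (Thm. 3, numbered Thm. 4 in its appendix) states that for faithful $P$, the bounds are the optima of

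$$\min/\max_{\theta,\mathbf m}\ P^{\mathcal N(\theta,\mathbf m)}(\mathbf y_{\mathbf x})\quad\text{s.t.}\quad P^{\mathcal N(\theta,\mathbf m)}(\mathbf V)=P(\mathbf V),\quad h(\mathbf m)=c(\mathbf m)=0.\tag{1}$$

Here $h=0$ enforces acyclicity and $c=0$ forbids colliders on unshielded undirected triples. The mask is fixed to $1$ on directed edges and to $0$ on non-adjacent pairs.

## 3 A Local Parameterization of Equivalence Classes

### 3.1 Masked NCMs Without Faithfulness

Program (1) allows a mask to delete an undirected edge, and this is why it needs faithfulness.

**Example 1.** Let $\mathcal E$ be $X_1-Y_1-Y_2-X_2$. Let the pairs $(X_i,Y_i)$ be independent, with $X_i$ a fair bit and $Y_i=X_i$ with probability $0.9$. The four DAGs in $\mathcal E$ give $P(Y_1=Y_2=1\mid do(X_1=X_2=1))\in\{0.25,0.45\}$. The mask with only the edges $X_1\to Y_1$ and $X_2\to Y_2$ is feasible for (1), and it gives $0.81$.

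We work with a finite set of models that avoids this problem and also accounts for zeros in $P$.

**Definition 2 (Completed model).** *A completed model consists of a DAG $\mathcal G\in\mathcal E$ and tables $K_V(\cdot\mid\mathbf{pa})$ for $\mathcal G$. Each row equals $P(\cdot\mid\mathbf{pa})$ if $P(\mathbf{pa})>0$, and is a point mass otherwise. Its value is*

$$Q=\sum_{\mathbf v\text{ consistent with }\mathbf x,\mathbf y}\ \prod_{V\notin\mathbf X}K_V(v\mid\mathbf{pa}_V).\tag{2}$$

If $P>0$, each DAG has exactly one completed model, and we write $Q_{\mathcal G}$ for its value.

**Proposition 1.** *[Exactness without faithfulness] Every completed model is realized by a masked NCM that is feasible for (1), has mask $\mathcal G$, and has query value $Q$. The bounds $l$ and $r$ are the smallest and largest values of completed models. They are also the optima of (1) once $m_{ij}+m_{ji}=1$ is imposed on every undirected edge.*

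This coupling appears in the feed-forward implementation of [1], though not in the theorem proved there.

### 3.2 Describing the Class by Local Rules

A *choice* is a pair $(V,A)$ such that $V\notin A$ and $A\cup\{V\}$ is a clique of $H$. It proposes $A\cup\mathbf{Pa}(\tau)$ as the parent set of $V\in\tau$. The proposed family is contained in the $\mathcal G_0$-family of the last member of $A\cup\{V\}$. Hence there are at most $nd\log_2d$ choices.

We turn a junction tree into a *choice tree* $T$ as follows. For each choice, attach a new leaf, whose bag is the proposed family, to a node containing that family. Add a root with an empty bag. Then duplicate bags and add empty leaves until every internal node has two children. The result has polynomial size, and its bags are no larger than before. Throughout, the nodes *below* $t$ include $t$.

**Definition 3 (Runs).** *A state at $t$ is a pair $\omega_t=(\sigma_t,R_t)$, where $\sigma_t$ is an acyclic orientation of $H[B_t]$ and $R_t\subseteq B_t$. A run below a node assigns states to its subtree subject to three rules.*

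1. *A leaf has $R=\emptyset$, with one exception. The leaf of $(V,A)$ may have $R=\{V\}$ if the $\sigma$-parents of $V$ are exactly $A$. That leaf is then called selected.*
2. *If $t$ has children $t_1,t_2$, then $R_t$ is the disjoint union of $R_{t_1}\cap B_t$ and $R_{t_2}\cap B_t$.*
3. *If $u$ is a child of $t$, then $\sigma_u$ and $\sigma_t$ agree on shared edges, and $B_u\setminus B_t\subseteq R_u$. For each $V\in B_u\cap B_t$: if $V\in R_u$, its $\sigma_t$-parents lie in $B_u$; otherwise its $\sigma_u$-parents lie in $B_t$.*

The set $R_t$ records which variables of the bag have had their parents chosen below $t$.

**Proposition 2.** *[Runs describe the class] A run below the root selects exactly one choice $(V,A_V)$ for each variable. The sets $A_V$ are the $H$-parent sets of a DAG in $\mathcal E$, and every DAG in $\mathcal E$ arises in this way.*

Each rule involves only a node and its children. Runs can therefore be *spliced*: the part below $t$ can be replaced by any other run with the same state at $t$. A bag with $b\le\log_2D$ variables has at most $b!\,2^b\le2^{O(D)}$ states.

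### 3.3 Partial Identification with Guarantees

Let $\mathbf X^\circ$ be the set of intervened variables that have an undirected edge, and let $k=|\mathbf X^\circ|$. For positive $P$, define the *overlap*

$$\alpha=\min\,P\big(V=x_V\mid A=\mathbf a,\ \mathbf{Pa}(\tau)=\mathbf p\big).$$

The minimum ranges over all choices $(V,A)$ with $V\in\mathbf X^\circ$ and all values $\mathbf a,\mathbf p$, where $\tau$ is the chain component of $V$. If $P>0$ and $k=0$, the query is identified.

**Theorem 1.** *[Computing the sharp bounds] Let $P$ be Markov to $\mathcal E$, not necessarily faithful, and let $\varepsilon,\delta\in(0,1/2]$. One can compute two completed models, and hence two masked NCMs that reproduce $P$ exactly, whose values $Q_-,Q_+\in[l,r]$ have the following guarantees.*

*(a) **Any number of interventions.** If the input includes a junction tree, a deterministic algorithm with running time $(s/\varepsilon)^{O(D)}$ achieves*

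$$Q_-\le(1+\varepsilon)\,l,\qquad Q_+\ge r/(1+\varepsilon).$$

*It also returns $Q_-$ and $Q_+$ exactly.*

*(b) **Any treewidth.** If $P>0$ and $k\ge1$, a randomized algorithm with running time*

$$\big(d/(\alpha\varepsilon)\big)^{O(k^2d^2)}\cdot s^{O(1)}\log(1/\delta)$$

*achieves $Q_-\le l+\varepsilon$ and $Q_+\ge r-\varepsilon$, and estimates $l$ and $r$ within $\varepsilon$, with probability at least $1-\delta$.*

*All implied constants are absolute.*

Part (a) is a fully polynomial approximation scheme when treewidth and domain sizes are bounded. In part (b), the exponent of $s$ does not depend on $k$, and degrees are unrestricted. For fixed $d,\alpha,\varepsilon$, it runs in polynomial time up to $k=O(\sqrt{\log s})$, where the number of distinct effects can already be superpolynomial.

## 4 Algorithms and Estimation

### 4.1 Rounding Messages

For part (a), each selected leaf also carries a table $K_V$ as in Def. 2. There are at most $2^D$ such tables per leaf.

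A run below $t$ defines a nonnegative *message* $\mu_t$ on $\mathrm{dom}(B_t)$. At a selected leaf of $V$, the message is

- $\mathbf 1[v=x_V]$ if $V\in\mathbf X$,
- $K_V\cdot\mathbf 1[v=y_V]$ if $V\in\mathbf Y$,
- $K_V$ otherwise.

At all other leaves the message is $1$. At internal nodes,

$$\mu_t(\mathbf v_{B_t})=\prod_{u\text{ child of }t}\ \sum_{\mathbf v_{B_u\setminus B_t}}\mu_u(\mathbf v_{B_u}).\tag{3}$$

Put $\gamma=\varepsilon/(2|T|)$. Two messages lie in the same *cell* if they have the same zero entries and $\lfloor\log_{1+\gamma}(\cdot)\rfloor$ agrees on all other entries.

**Algorithm 1.** Process $T$ from the leaves upward. At each node, form all runs that can be assembled from the runs kept at its children (at a leaf, form all runs). Keep one run for each pair of a state and a cell. At the root, return the kept runs with the smallest and largest messages.

### 4.2 Comparing Masks by Simulation

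For large treewidth, the messages (3) are too big to store. We instead separate the chain components that meet $\mathbf X^\circ$ from the rest of the model, which is used only as a simulator.

**The cut model.** Call these components $\tau_1,\dots,\tau_\kappa$, so $\kappa\le k$. Independently for each $j$, draw a uniform copy $\mathbf C_j$ of $\mathbf{Pa}(\tau_j)$, and then draw $\tau_j$ from $P(\cdot\mid\mathbf{Pa}(\tau_j)=\mathbf C_j)$. Let $\mathbf W$ collect all the $\mathbf C_j$ and $\tau_j$.

Given $\mathbf W$, set $\mathbf X\setminus\mathbf X^\circ$ to its intervened values and draw the remaining variables from the tables of $\mathcal G_0$. Let $f(\mathbf W)$ be the conditional probability that $\mathbf Y=\mathbf y$, $\mathbf X=\mathbf x$, and $\mathbf{Pa}(\tau_j)=\mathbf C_j$ for all $j$. One simulation produces a bit with mean $f(\mathbf W)$.

Take a clique tree of each chordal graph $H[\tau_j]$, add $\mathbf C_j$ to its bags, and join these trees. Let $T$ be the resulting choice tree, with the copies treated as isolated vertices of $H$. Its bags have at most $d$ joint values, and the law of $\mathbf W$ factorizes over them.

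A *selection* $a$ is a set of at most $k$ choice leaves of variables in $\mathbf X^\circ$. Its weight is

$$\phi_a(\mathbf W)=\prod_{(V,A)\in a}\frac{\alpha}{P\big(x_V\mid A,\ \mathbf{Pa}(\tau_{j})=\mathbf C_{j}\big)}\in[0,1],$$

where $\tau_j$ is the component of $V$.

**Proposition 3.** *[Weighting formula] Let $\Lambda=\alpha^{-k}\prod_j|\mathrm{dom}(\mathbf C_j)|\le(d/\alpha)^k$. If $a$ consists of the choices that $\mathcal G\in\mathcal E$ makes on $\mathbf X^\circ$, then $Q_{\mathcal G}=\Lambda\,\mathbb E[f\phi_a]$.*

**A distance between selections.** Let $\mathbf O_t$ be the set of variables in bags that are not strictly below $t$. For a function $g$ of $\mathbf W$, define the seminorm

$$\|g\|_t=\big\|\,\mathbb E[fg\mid\mathbf O_t]\,\big\|_{L^2}.$$

At the root, $\|g\|_t=|\mathbb E[fg]|$. In general, $\|\phi_a-\phi_{a'}\|_t$ controls the effect of exchanging $a$ for $a'$ below $t$, whatever is chosen elsewhere. If $\mathbf W'$ is a conditionally independent copy of $\mathbf W$ given $\mathbf O_t$, then

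$$\|g\|_t^2=\mathbb E\big[f(\mathbf W)g(\mathbf W)f(\mathbf W')g(\mathbf W')\big].\tag{4}$$

The distance can therefore be estimated by simulation. The key fact is that the number of selections it can tell apart does not grow with the graph.

**Lemma 1.** *[Packing bound] Let $\eta\in(0,1/2]$. A collection of selections below $t$ whose weights are pairwise more than $\eta$ apart in $\|\cdot\|_t$ has at most $(k/\eta)^{O(kd^2)}$ members.*

Pruning at every node would accumulate an error proportional to $|T|$. We avoid this by recursing on the size of a selection. Call $a$ *feasible at $(t,\omega)$* if some run below $t$ has state $\omega$ at $t$ and selects exactly $a$ among the leaves of $\mathbf X^\circ$.

**Algorithm 2.** Set $\eta=\varepsilon/(8k\Lambda)$. For $j=1,\dots,k$, do the following.

1. Form a candidate set $\mathcal C_j$. For $j=1$, it contains all selections of size one. For $j>1$, it contains all unions $a_1\cup a_2$ with $a_1\in L_i(t_1,\omega_1)$ and $a_2\in L_{j-i}(t_2,\omega_2)$, over all siblings $t_1,t_2$, all states $\omega_1,\omega_2$, and all $1\le i<j$.
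2. For each $(t,\omega)$, start with an empty list $L_j(t,\omega)$ and scan the members of $\mathcal C_j$ that are feasible at $(t,\omega)$. Add a member if its estimated squared distance to every listed member exceeds $2\eta^2$. Use (4) with accuracy $\eta^2$.

Finally, extend each member of $L_k$ at the root to a DAG, orienting all other chain components as in $\mathcal G_0$. Estimate each value within $\varepsilon/4$ by forward simulation, and return the DAGs with the smallest and largest estimates.

### 4.3 Learning from Finite Data

Suppose $P>0$ is known only through $N$ independent samples. Let $\hat P$ be obtained by fitting the tables of $\mathcal G_0$ with add-one smoothing. Then $\hat P$ is positive and Markov to $\mathcal E$, so Thm. 1 applies to it, with its own overlap in part (b).

Let $p$ be the number of free parameters in the tables. Let $\Gamma$ be the maximum of $P^{\mathcal G}_{\mathbf x}(\mathbf{pa}_V)/P(\mathbf{pa}_V)$ over $\mathcal G\in\mathcal E$, $V\notin\mathbf X$ and values $\mathbf{pa}_V$, where $P^{\mathcal G}_{\mathbf x}$ is the interventional distribution in $\mathcal G$.

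**Theorem 2.** *[Uniform estimation] With probability at least $1-\delta$, simultaneously for all queries and all $\mathcal G\in\mathcal E$,*

$$|Q_{\mathcal G}(\hat P)-Q_{\mathcal G}(P)|\le\sqrt{\frac{\Gamma p}{2\delta(N+1)}}.$$

*The same bound therefore holds for the errors in $l$ and $r$.*

If every parent configuration in the class has probability at least $\pi$, then $\Gamma\le1/\pi$. The required sample size then depends on neither the size of the class nor the number of interventions.

## 5 Lower Bounds

The restrictions in Thm. 1 cannot simply be dropped. We write ETH for the Exponential Time Hypothesis, read in its randomized form for randomized algorithms.

**Theorem 3.** *[Limits of computation] The following hold even for positive $P$ and a single binary outcome.*

*(a) Computing $l$ exactly is NP-hard for binary variables and $D=32$. Under ETH, there is a constant $c>0$ such that for every fixed $D\ge32$, no algorithm approximates $l$ within additive error $\varepsilon$ in time $O((s/\varepsilon)^{cD})$.*

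*(b) Let all variables be binary and $d\le16$. With $k$ unrestricted, approximating $r$ within $1/4$ is NP-hard even for $\alpha=1/6$. Under ETH, no algorithm approximates $r$ within $\varepsilon$ in time $F(k)\,s^{o(k)}$, for any computable $F$, in either of these cases:*

- *$\varepsilon=1/4$ and $1/\alpha\le s^{O(1)}$;*
- *$\alpha=1/6$ and $1/\varepsilon\le s^{O(1)}$.*

Swapping the two outcome values exchanges the roles of $l$ and $r$. The instances can also be made faithful by a random perturbation (App. B.5), so this hardness applies to program (1) in its original setting.

## 6 Conclusions

We strengthened the characterization of causal bounds by masked NCMs to a constructive result that needs no faithfulness (Prop. 1, Thm. 1) and is stable under sampling error (Thm. 2). For bounded treewidth, the optimal exponent of the running time is $\Theta(D)$ under ETH (Thm. 3). For arbitrary treewidth and fixed $d$, the exponent of $1/(\alpha\varepsilon)$ is $O(k^2)$ and cannot be $o(k)$, and we leave this gap open. Our guarantees are worst-case results for a correct CPDAG. We have not tested the algorithms empirically, and we make no claim about the convergence of gradient training.

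# Appendices

## A Extended Background

We use the following known results.

**(F1)** [2] The graph $H$ is chordal. The chain components can be ordered so that every directed edge goes from an earlier component to a later one. The DAGs in $\mathcal E$ are exactly those obtained by orienting $H$ acyclically so that the $H$-parents of each variable form a clique. A distribution that factorizes over one of these DAGs factorizes over all of them.

**(F2)** [1, Thm. 1 and Prop. 2] For any DAG $\mathcal G$, masked NCMs whose mask induces $\mathcal G$ and SCMs with graph $\mathcal G$ realize the same collections of observational and interventional distributions. The mask may be taken to be the adjacency matrix of $\mathcal G$.

**(F3)** [10, 5] Under ETH, there is $c_0>0$ such that 3-SAT with $m$ clauses cannot be decided in time $2^{c_0m}m^{O(1)}$. Also, $k$-Clique on $m$ vertices cannot be decided in time $F(k)m^{o(k)}$ for any computable $F$.

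**(F4)** [14] For any DAG on discrete variables, almost every choice of tables gives a faithful distribution.

## B Further Results and Proofs

### B.1 Completed Models and Runs

**Proof of Proposition 1.** Fix $\mathcal G\in\mathcal E$. An SCM with graph $\mathcal G$ defines tables $K_V$ whose product is its observational distribution, and its query value is (2). Conversely, any tables are realized by an SCM through inverse-CDF sampling, and hence by a masked NCM by (F2).

If the product of the tables is $P$, then $K_V(\cdot\mid\mathbf{pa})=P(\cdot\mid\mathbf{pa})$ whenever $P(\mathbf{pa})>0$. Conversely, suppose these equalities hold. By (F1), the product agrees with $P$ on the support of $P$. Both sum to one, so they agree everywhere.

Thus the rows with $P(\mathbf{pa})=0$ are unconstrained. The value (2) is affine in each such row, so its extremes are attained when all these rows are point masses. This proves the first two claims.

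For the last claim, $h=0$ excludes two-cycles. With $m_{ij}+m_{ji}=1$, the mask is therefore an acyclic $0/1$ orientation of all edges of $\mathcal E$. By (F1), such a mask satisfies $c=0$ exactly when it belongs to $\mathcal E$. Now apply (F2). □

**Proof of Proposition 2.** Consider a run below the root, and let $T_V$ be the subtree of nodes containing $V$. By rules 1 and 2 and induction, the number of selected leaves of $V$ below any $t\in T_V$ is $\mathbf 1[V\in R_t]$. The top node of $T_V$ has a parent, because the root bag is empty. Rule 3 puts $V$ in $R$ at that top node. So exactly one leaf $(V,A_V)$ is selected.

The nodes containing a given edge of $H$ form a nonempty subtree, so the $\sigma_t$ combine into one orientation of $H$. Every triangle lies in a bag, so there is no directed triangle. Any longer directed cycle has a chord, and either direction of that chord gives a shorter directed cycle. Hence the orientation is acyclic.

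Let $Z\to V$ be an edge of this orientation. Walk within $T_V$ from a node containing $Z$ and $V$ to the selected leaf of $V$. A step down into a node $u$ has $V\in R_u$, and a step up out of a node $u$ has $V\notin R_u$. In both cases rule 3 keeps $Z$ in the bag. So $Z$ lies in the selected leaf, and $Z\in A_V$ by rule 1. The $H$-parents of $V$ are therefore exactly the clique $A_V$, and (F1) gives a DAG in $\mathcal E$.

Conversely, take a DAG in $\mathcal E$ with $H$-parent sets $A_V$. Let $\sigma_t$ be its restriction to $H[B_t]$. Let $R_t$ contain those $V\in B_t$ whose leaf $(V,A_V)$ is below $t$. Rules 1 and 2 and the first sentence of rule 3 follow from these definitions and the connectivity of $T_V$. For the rest of rule 3, a parent $Z\in A_V$ that lies in some bag also lies in every bag on the path from there to the leaf $(V,A_V)$. □

This argument uses only the chordal graph and its choice tree. It therefore applies to the tree of Sec. 4.2 as well, where runs describe the valid orientations of $\tau_1,\dots,\tau_\kappa$.

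### B.2 Bounded Treewidth

**Proof of Theorem 1(a).** Recursion (3) is variable elimination, and it sums each variable exactly once. By Prop. 2, the root messages are therefore exactly the values (2) of completed models.

Let $n_t$ be the number of nodes below $t$. We claim that for every run below $t$ with message $\mu$, some kept run has the same state at $t$ and a message $\mu'$ satisfying, entrywise,

$$(1+\gamma)^{-n_t}\mu\le\mu'\le(1+\gamma)^{n_t}\mu.$$

At a leaf, this follows from the definition of a cell. At an internal node, splice in the kept runs that the induction hypothesis provides for the two children. Since (3) uses only sums and products of nonnegative numbers, the message changes by a factor of at most $(1+\gamma)^{n_t-1}$. The algorithm forms this spliced run and keeps one with the same state and cell, which costs one more factor of $1+\gamma$. This proves the claim.

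At the root, $(1+\gamma)^{|T|}\le e^{\varepsilon/2}\le1+\varepsilon$. Applying the claim to the extremal models of Prop. 1 gives the guarantee.

For the running time, we may assume that $1/\varepsilon$ is an integer. The marginals of all proposed families can be computed exactly on the junction tree. They and all message entries are rationals with $s^{O(1)}$ bits. Positive entries thus lie between $2^{-s^{O(1)}}$ and $2^{s^{O(1)}}$, so each node has $(s/\varepsilon)^{O(D)}$ cells. Each node has $2^{O(D)}$ states, and each leaf has at most $2^D$ tables. Combining all pairs of kept runs at all nodes takes time $(s/\varepsilon)^{O(D)}$. □

### B.3 Arbitrary Treewidth

**Proof of Proposition 3.** For every $\mathcal G\in\mathcal E$ and every chain component $\tau$,

$$\prod_{V\in\tau}P(v\mid\mathbf{pa}^{\mathcal G}_V)=P(\mathbf v_\tau\mid\mathbf v_{\mathbf{Pa}(\tau)}).\tag{5}$$

Indeed, by (F1) the left side is the conditional law of $\tau$ given all earlier components, and it depends on them only through $\mathbf{Pa}(\tau)$.

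In $\mathbb E[f\phi_a]$, the event defining $f$ identifies each $\mathbf C_j$ with $\mathbf{Pa}(\tau_j)$. Summing over $\mathbf v$ consistent with $\mathbf x$ and $\mathbf y$ gives

$$\Lambda\,\mathbb E[f\phi_a]=\sum_{\mathbf v}\frac{\prod_jP(\mathbf v_{\tau_j}\mid\mathbf v_{\mathbf{Pa}(\tau_j)})\ \prod_{V\notin\mathbf X\cup\tau_1\cup\dots\cup\tau_\kappa}P(v\mid\mathbf{pa}^{\mathcal G_0}_V)}{\prod_{V\in\mathbf X^\circ}P(x_V\mid\mathbf{pa}^{\mathcal G}_V)}.$$

The variables of $\mathbf X\setminus\mathbf X^\circ$ are singleton components, so the second product in the numerator runs over whole components. By (5), the entire numerator can be rewritten with the tables of $\mathcal G$. Cancelling the denominator leaves (2). □

**Proof of Lemma 1.** Put $\beta=\eta/3$. For a set $S$ of nodes below $t$, let $\mathbf W_S$ be the variables in their bags, and let $f_S=\mathbb E[f\mid\mathbf O_t,\mathbf W_S]$.

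*Step 1: pinning.* Start with $S=\{t\}$. While some selection $a$ below $t$ has $\|f_{S\cup a}-f_S\|_{L^2}>\beta$, replace $S$ by the closure of $S\cup a$ under lowest common ancestors. By orthogonality of martingale increments, each round raises $\mathbb E f_S^2\in[0,1]$ by more than $\beta^2$. There are thus at most $\beta^{-2}$ rounds.

The final $S$ is the closure of at most $1+k/\beta^2$ nodes, and closure at most doubles the size of a set. Hence $|S|\le2(1+k/\beta^2)$, and

$$\|f_{S\cup a}-f_S\|_{L^2}\le\beta\quad\text{for every selection }a\text{ below }t.\tag{6}$$

*Step 2: projection.* Let $\bar\phi_a=\mathbb E[\phi_a\mid\mathbf O_t,\mathbf W_S]$. Since $\phi_a$ is a function of $\mathbf W_a$, the tower property gives

$$\mathbb E[f\phi_a\mid\mathbf O_t]=\mathbb E[f_S\bar\phi_a\mid\mathbf O_t]+\mathbb E[(f_{S\cup a}-f_S)\phi_a\mid\mathbf O_t].$$

By (6), the last term has $L^2$ norm at most $\beta$. Since $|f_S|\le1$, it follows that

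$$\|\phi_a-\phi_{a'}\|_t\le2\beta+\|\bar\phi_a-\bar\phi_{a'}\|_\infty.\tag{7}$$

*Step 3: regions.* Delete $S$ from the subtree below $t$. Each remaining component is adjacent to one node of $S$ above it. It is adjacent to at most one node of $S$ below it, because the lowest common ancestor of two such nodes would lie in the component. Call these components and the singletons of $S$ *regions*. The tree is binary, so there are at most $3|S|$ regions.

Consider a variable that appears in a component. If it belongs to $\mathbf O_t\cup\mathbf W_S$, then by connectivity it lies in one of the at most two adjacent bags of $S$. Otherwise it appears only within that component. The law of $\mathbf W$ factorizes over the bags. So, given $(\mathbf O_t,\mathbf W_S)$, different components are independent, and the law of each depends only on its adjacent bags.

*Step 4: counting.* Group the factors of $\phi_a$ by region. By Step 3, $\bar\phi_a$ is a product of at most $k$ functions with values in $[0,1]$. Each depends on at most two bags, which are determined by its region. Each is therefore a table with at most $d^2$ entries.

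Describe $a$ by listing these regions and rounding the table entries down to multiples of $\beta/k$. The number of descriptions is at most

$$(3|S|+1)^k\,(k/\beta+1)^{kd^2}=(k/\eta)^{O(kd^2)}.$$

If $a$ and $a'$ have the same description, then $\|\bar\phi_a-\bar\phi_{a'}\|_\infty\le\beta$, and (7) gives $\|\phi_a-\phi_{a'}\|_t\le\eta$. So all members of the collection have different descriptions. □

The set $S$ is used only in this analysis. The algorithm never has to find it.

**Proof of Theorem 1(b).** Suppose first that all estimates have their stated accuracy. Then the members of each list are pairwise more than $\eta$ apart, and every scanned candidate is within $\sqrt3\,\eta<2\eta$ of a listed one.

We need one inequality. Let $u$ be below $t$, and let $\psi$ be a function of $\mathbf O_u$ with $|\psi|\le1$. Since $\mathbf O_t\subseteq\mathbf O_u$, the tower property and Jensen's inequality give

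$$\|g\psi\|_t=\big\|\,\mathbb E\big[\psi\,\mathbb E[fg\mid\mathbf O_u]\,\big|\,\mathbf O_t\big]\big\|_{L^2}\le\|g\|_u.\tag{8}$$

*Claim.* If $a$ has size $j\ge1$ and is feasible at $(t,\omega)$, then some $a^*\in L_j(t,\omega)$ satisfies $\|\phi_a-\phi_{a^*}\|_t\le(4j-2)\eta$.

For $j=1$, the selection $a$ is itself scanned. For $j>1$, take a run witnessing its feasibility. Let $t_1,t_2$ be the children of the lowest common ancestor of the leaves in $a$, and let $\omega_1,\omega_2$ be their states in this run. They split $a$ into nonempty parts $a_1,a_2$ of sizes $i$ and $j-i$.

By induction, these parts have approximations $a_1^*\in L_i(t_1,\omega_1)$ and $a_2^*\in L_{j-i}(t_2,\omega_2)$. Splicing in their witnessing runs shows that $a'=a_1^*\cup a_2^*\in\mathcal C_j$ is feasible at $(t,\omega)$. Now

$$\phi_a-\phi_{a'}=(\phi_{a_1}-\phi_{a_1^*})\,\phi_{a_2}+\phi_{a_1^*}\,(\phi_{a_2}-\phi_{a_2^*}).$$

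Here $\phi_{a_2}$ is a function of $\mathbf O_{t_1}$, and $\phi_{a_1^*}$ is a function of $\mathbf O_{t_2}$. By (8),

$$\|\phi_a-\phi_{a'}\|_t\le(4i-2)\eta+\big(4(j-i)-2\big)\eta=(4j-4)\eta.$$

Since $a'$ is scanned, some member of $L_j(t,\omega)$ lies within $2\eta$ of it. This proves the claim.

*Accuracy.* By Prop. 2, the feasible selections at the root are exactly the choices that DAGs in $\mathcal E$ make on $\mathbf X^\circ$. By the claim and Prop. 3, every $Q_{\mathcal G}$ is within $4k\eta\Lambda=\varepsilon/2$ of the value of a listed DAG. Choosing among the listed DAGs by estimates of accuracy $\varepsilon/4$ loses at most another $\varepsilon/2$. The smallest and largest estimates are themselves within $3\varepsilon/4$ of $l$ and $r$.

*Running time.* We have $k/\eta\le8k^2(d/\alpha)^k/\varepsilon$. Lemma 1 therefore bounds every list by an explicit number $L^*=(d/(\alpha\varepsilon))^{O(k^2d^2)}$. If a list exceeds $L^*$, we stop and return $\mathcal G_0$. This happens only after an inaccurate estimate. The total number of candidates and distance estimates is then at most $2^{O(d)}(L^*)^3s^{O(1)}$.

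Feasibility is decided by one upward pass that records the attainable states, with the selected leaves of $\mathbf X^\circ$ prescribed. This takes time $2^{O(d)}s^{O(1)}$ and also yields a witnessing run. Junction-tree inference in the cut model computes the weights and the output tables, and samples $(\mathbf W,\mathbf W')$, in time $s^{O(1)}$.

In (4), replace $f(\mathbf W)$ and $f(\mathbf W')$ by independently simulated bits. For $g=\phi_a-\phi_{a'}$, this gives an unbiased estimator with values in $[-1,1]$. By Hoeffding's inequality, $O(\eta^{-4}\log(1/\delta'))$ fresh samples give accuracy $\eta^2$ with failure probability $\delta'$. The final value estimates need no more samples than this. A union bound over all estimates gives the stated time and success probability. □

### B.4 Finite Samples

**Proof of Theorem 2.** Both $P$ and $\hat P$ factorize over every $\mathcal G\in\mathcal E$. The chain rule for KL divergence gives

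$$\mathrm{KL}(P^{\mathcal G}_{\mathbf x}\|\hat P^{\mathcal G}_{\mathbf x})=\sum_{V\notin\mathbf X}\sum_{\mathbf{pa}_V}P^{\mathcal G}_{\mathbf x}(\mathbf{pa}_V)\,\mathrm{KL}\big(P(\cdot\mid\mathbf{pa}_V)\,\|\,\hat P(\cdot\mid\mathbf{pa}_V)\big)\le\Gamma\,\mathrm{KL}(P\|\hat P).$$

The last divergence depends on neither $\mathcal G$ nor the query. By the inequalities of Pinsker and Markov, it suffices to show that $\mathbb E\,\mathrm{KL}(P\|\hat P)\le p/(N+1)$.

We use the standard bound $\mathbb E[1/(\mathrm{Bin}(m,\rho)+1)]\le1/((m+1)\rho)$. Consider a row $(\rho_1,\dots,\rho_q)$ of a table of $\mathcal G_0$. Condition on its parent configuration occurring $m$ times, and let $N_1,\dots,N_q$ be the resulting counts. Since KL divergence is at most $\chi^2$ divergence, the expected divergence of this row is at most

$$\sum_i\rho_i^2\,\mathbb E\frac{m+q}{N_i+1}-1\le\frac{q-1}{m+1}.$$

In $\mathrm{KL}(P\|\hat P)$ the row has weight $P(\mathbf{pa})$, and $m\sim\mathrm{Bin}(N,P(\mathbf{pa}))$. By the same standard bound, it contributes at most $(q-1)/(N+1)$ in expectation. Summing over the rows gives $p/(N+1)$. □

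### B.5 Lower Bounds

**The star construction.** Each instance starts from disjoint, independent stars. A star has a binary hub $X$ and binary leaves $Z$ that are i.i.d. given the hub. The leaves feed a downstream network with output $Y$, and the query is $P(Y=1\mid do(\text{all hubs}=1))$.

Give every downstream variable that has parents one more parent, a private fair coin that its table ignores. Every edge into a downstream variable then belongs to an unshielded collider, so it is directed in the CPDAG. The DAGs in the class arise by choosing, independently in each star, at most one *upstream* leaf to be the parent of the hub. Under the intervention, all leaves are independent. An upstream leaf has mean $P(Z=1)$, and every other leaf has mean $P(Z=1\mid X=1)$.

A *standard* star has

$$P(X=1)=\tfrac13,\qquad P(Z=1\mid X=1)=\tfrac23,\qquad P(Z=1\mid X=0)=\tfrac16.$$

Its two leaf means are $1/3$ and $2/3$, and its overlap is $1/6$.

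To make $P$ positive, mix each downstream table with the uniform table at weight $\xi$. By coupling, every value changes by at most $n\xi$. In each reduction below, we take $n\xi$ to be at most one twentieth of the gap between yes and no instances.

**Proof of Theorem 3(a).** Take a 3-CNF formula with $m$ clauses. Introduce a $0/1$ unknown for each literal and two $0/1$ slack unknowns for each clause. Require that opposite literals sum to $1$, and that the three literals and two slacks of each clause sum to $3$. This system has at most $4m$ equations, and it is solvable exactly when the formula is satisfiable.

Let $g=\lfloor D/32\rfloor$. Split the equations into $g$ groups of size at most $\lceil4m/g\rceil$, and add up each group with weights $1,6,6^2,\dots$. The coefficients of each original equation sum to at most $5$, so there are no carries. We obtain an equivalent system

$$\sum_ia_{ji}z_i=b_j\qquad(j=1,\dots,g)$$

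with nonnegative integer coefficients. Both $b_j$ and $M_j=\sum_ia_{ji}$ are smaller than $M=6^{\lceil4m/g\rceil}$.

For each unknown, use a standard star with a single leaf $Z_i$. The DAGs in the class correspond to the $0/1$ vectors $z$, with $\mathbb EZ_i=(1+z_i)/3$ and $\operatorname{Var}Z_i=2/9$ under the intervention.

Downstream, draw $J$ uniformly from $\{1,\dots,g\}$, omitting it if $g=1$. Set $I_0=0$. Given $J=j$, let $I_i$ copy $Z_i$ with probability

$$\frac{a_{ji}}{M-M_j+a_{j1}+\dots+a_{ji}},$$

and let it copy $I_{i-1}$ otherwise. The last variable $I$ of this chain has conditional mean $\sum_ia_{ji}Z_i/M$. Build a second such chain with independent noise, ending in $I'$. With $\beta_j=(M_j+b_j)/(3M)$, set

$$P(Y=1\mid I,I',J=j)=\tfrac12\big(1+(I-\beta_j)(I'-\beta_j)\big).$$

The value of the DAG corresponding to $z$ is

$$\frac12+\frac1{2g}\sum_j\mathbb E\Big(\sum_i\frac{a_{ji}Z_i}M-\beta_j\Big)^2=Q_0+\frac1{18gM^2}\sum_j\Big(\sum_ia_{ji}z_i-b_j\Big)^2,$$

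where $Q_0=\frac12+\sum_{j,i}a_{ji}^2/(9gM^2)$. So $l=Q_0$ if the formula is satisfiable. Otherwise $l\ge Q_0+\Delta$, where $\Delta=1/(18gM^2)$. Accuracy $\varepsilon=\Delta/4$ therefore decides satisfiability.

The bags $\{J,Z_i,I_{i-1},I'_{i-1},I_i,I'_i\}$ form a path. Attaching the families as leaves gives a junction tree whose bags have at most $32g\le D$ joint values. Taking $g=1$ proves NP-hardness.

For fixed $D$, we have $s=m^{O(1)}$, $\log_2(1/\varepsilon)\le21m/g+O(1)$, and $D\le64g$. Time $O((s/\varepsilon)^{cD})$ is then at most $2^{1344cm}m^{O(1)}$. This contradicts (F3) when $c<c_0/1344$. □

**Proof of Theorem 3(b).** In each case the downstream network is a polynomial-size Boolean circuit with fan-in two, possibly with fair coins as extra inputs. Including the private coins, $d\le16$.

*Unrestricted $k$.* Take a formula with $m$ variables. Represent each variable by the majority vote of $\lceil18\ln(10m)\rceil$ leaves, each in its own standard star. Let $Y$ be the value of the formula on these votes. If the formula is unsatisfiable, then $r=0$. Otherwise, orient the stars according to a satisfying assignment. By Hoeffding's inequality, each vote is wrong with probability at most $1/(10m)$, so $r\ge0.9$.

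*Small overlap.* Take a graph with $m$ vertices. Use $k$ stars, each with one leaf per vertex. With $\zeta=1/(20km)$, set

$$P(X=1)=P(Z=1\mid X=1)=\zeta,\qquad P(Z=1\mid X=0)=1-\zeta.$$

Then $\alpha\ge\zeta^2$ and $P(Z=1)\ge1-2\zeta$. Under the intervention, the leaves equal to $1$ are exactly the upstream leaves with probability at least $0.9$.

Let $Y=1$ if each star has exactly one leaf equal to $1$ and the corresponding vertices form a $k$-clique. Then $r\ge0.9$ if the graph has a $k$-clique, and $r=0$ otherwise. Apply (F3).

*Small error.* Use the same layout with standard stars, and write $Z_{iu}$ for leaf $u$ of star $i$. Under the intervention, $2-3Z_{iu}$ has mean $1$ if this leaf is upstream and mean $0$ otherwise.

Let $M$ be the least power of two with $M\ge k^2m^2$, and draw a uniform index from $\{1,\dots,M\}$. Assign one index to each tuple $(i,j,u,v)$ with $i<j$ and $uv$ an edge. On that index, let $Y=1$ with probability

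$$\tfrac12+\tfrac18(2-3Z_{iu})(2-3Z_{jv})\in\{\tfrac14,\tfrac58,1\}.$$

On all other indices, let $Y$ be a fair coin.

The value of a DAG is $\frac12+\nu/(8M)$, where $\nu$ counts the pairs of stars whose upstream leaves are adjacent vertices. Some DAG has $\nu=\binom k2$ exactly when the graph has a $k$-clique. Accuracy $\varepsilon=1/(32M)$ decides this, and (F3) applies. □

**Faithful instances.** There are at most $4^n$ conditional independences that $\mathcal G_0$ does not entail. By (F4), each of them forces a nonzero polynomial of degree at most $2n$ in the table parameters to vanish. Draw each free parameter uniformly from $100\cdot8^n$ equally spaced rationals near its original value. By the Schwartz–Zippel lemma and a union bound, the resulting distribution is faithful with probability at least $0.99$.

If every table entry changes by a factor within $e^{\pm\xi}$, then every conditional probability changes by a factor within $e^{\pm2n\xi}$. Every $Q_{\mathcal G}$ then changes by a factor within $e^{\pm2n^2\xi}$. Polynomially many bits of precision therefore preserve all the gaps above. So Thm. 3 also holds for faithful $P$ under randomized reductions, with $\alpha\ge1/7$ in place of $\alpha=1/6$.
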